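\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers,sort]{natbib}
\usepackage{tcolorbox}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\gen}{g_{\mathrm{energy}}}
\newcommand{\gent}{g_{\mathrm{ent}}}
\newcommand{\gstl}{g_{\mathrm{STL}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\proj}{proj}

\title{A short proof of the convergence guarantees\\ for black-box variational inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Domke, Garrigos and Gower proved that proximal and projected stochastic gradient descent solve Gaussian variational inference when the target is log-concave and log-smooth. We give a short, self-contained proof of their theorem, for the same algorithms and step sizes. Moving a linear term from the energy to the entropy leaves the iterates unchanged and makes each part of the objective minimal at the solution. After this change, every rate for both algorithms follows from one inequality, obtained by expanding a square in two ways. One Gaussian moment bound controls all three gradient estimators.
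\end{abstract}

\section{Introduction}

Let $p(z,x)$ be a joint density for a latent vector $z\in\R^d$ and fixed observations $x$. Variational inference (VI) replaces the posterior by the member $q_w$ of a tractable family that minimizes
\begin{equation}\label{eq:elbo}
f(w):=\underbrace{-\E_{z\sim q_w}\log p(z,x)}_{l(w)}+\underbrace{\E_{z\sim q_w}\log q_w(z)}_{h(w)}.
\end{equation}
Here $l$ is the energy, $h$ is the negative entropy, and $f$ equals $\mathrm{KL}(q_w\,\|\,p(\cdot|x))$ up to a constant. Black-box VI minimizes $f$ by stochastic gradient descent (SGD).

Textbook results on SGD do not cover this problem, since $h$ is not smooth and the gradient noise is unbounded. Domke, Garrigos and Gower \cite{DGG} overcame both difficulties. Their proof goes case by case. It bounds the noise of each of three estimators, and then gives four convergence arguments: proximal or projected, convex or strongly convex. We show that these cases can be handled together.

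\begin{tcolorbox}
\textbf{The theorem we reprove (informal; \cite[Cors.~12--14]{DGG}).}
Take dense Gaussians as the family, and let $\log p(\cdot,x)$ be concave with a Lipschitz gradient. Run $T$ steps of either
\begin{itemize}
\item proximal SGD on triangular covariance factors, with the energy estimator, or
\item projected SGD on symmetric covariance factors, with the closed-form entropy estimator or the sticking-the-landing (STL) estimator.
\end{itemize}
The expected objective gap at an averaged iterate is $O(1/\sqrt T)$. Under strong concavity, the expected squared distance to the solution is $O(1/T)$. For STL and a Gaussian posterior it decays geometrically. Theorem~\ref{thm:main} gives explicit bounds.
\end{tcolorbox}

The proof has three steps.
\begin{enumerate}
\item \emph{Structure.} A sample from $q_w$ is a random linear function $Aw$ of the parameters, and $A$ is an isometry in mean square. This carries convexity from the target to $l$.
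\item \emph{Estimators.} The STL estimator is the energy estimator plus $A^*A\nabla h(w)$. Its noise is therefore controlled by using the same moment bound twice. This replaces the study in \cite{DGG} of the gradient and smoothness of the KL divergence between Gaussians.
\item \emph{Optimization.} Both algorithms minimize a sum of two convex functions, and we arrange that each of them is minimal at the solution. One explicit recursion then gives all the rates. It needs no descent lemma, no auxiliary noise-free step and no preliminary bound on the iterates.
\end{enumerate}
All proofs are in the appendix. They use only elementary facts about convex functions and Gaussian vectors; citations serve to give credit.

\subsection{Related work}

The structural facts in Lemmas~\ref{lem:moment} and~\ref{lem:structure} are known. Convexity of $l$ is due to Titsias and L\'azaro-Gredilla \cite{TL}. The moment computation is from Domke \cite{D19}, and the remaining facts are from Domke \cite{D20}. Our proofs condense theirs. In particular, we locate the optimum by Domke's device of setting one scale to zero.

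Kim et al.\ \cite{K23,K25} analyze the proximal method under strong concavity. They compare the estimator at two points using the same sample, an idea that goes back at least to Bach and Moulines \cite{BM}. Kim, Ma and Gardner \cite{K24} bound the noise of STL by a three-term decomposition around the optimum, and then invoke the convergence analysis of \cite{DGG}. Lemma~\ref{lem:noise} uses the same comparison with the optimum, shortened by the identity \eqref{eq:estimators}.

Noise that grows quadratically was already considered by Blum and Gladyshev; see \cite{AMW} for its history. Under this condition, Labarri\`ere et al.\ \cite{LMVR} extend the projected analysis of \cite{DGG} to minibatches and preconditioning. Their bound has the same form as \eqref{eq:convex}. The work closest to Section~\ref{sec:opt} is that of Vaidyan, Alacaoglu and Friedlander \cite{VAF}, who also treat both methods together and without smoothness. Their one-step inequality involves a subgradient at the next iterate, so they first prove that the iterates are bounded in expectation. They go on to obtain last-iterate rates in the convex case, for other step sizes, and take the VI noise bounds from \cite{DGG}. We do not pursue those rates.

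Our optimization tools are standard individually. An inequality that evaluates the two summands at consecutive iterates appears in Duchi et al.\ \cite{DSST}. The effect of a linear term on a proximal map is a textbook rule \cite{PB}, and measuring the estimator relative to $\nabla l(w^*)$ is common \cite{GHR,DGG}. As in \cite{DGG}, we use the weighted telescoping of Stich \cite{Stich} and the decaying schedule and $t^2$ weights of Gower et al.\ \cite{Gower}. Our contribution is the observation that, once the linear term is moved, the inequality of the type in \cite{DSST} proves the whole theorem.

\section{Properties of the variational problem}\label{sec:vi}

Let $V$ be the space $\mathcal T^d$ of lower triangular $d\times d$ matrices, or the space $\mathcal S^d$ of symmetric ones. Parameters are pairs $w=(m,C)\in\R^d\times V$, with $\|w\|^2=\|m\|^2+\|C\|_F^2$. Gradients and adjoints are taken in this Euclidean space. The variational family is
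\[
q_w=\mathcal N(m,CC^\top),\qquad w\in\W:=\{(m,C):\text{all eigenvalues of $C$ are positive}\}.
\]
For either choice of $V$, the set $\W$ is open and convex, and it represents every non-degenerate Gaussian.

\subsection{Assumptions and structure}\label{sec:assumptions}

Write $U=-\log p(\cdot,x)$. As in \cite{DGG}, we assume that $U$ is $M$-smooth (its gradient is $M$-Lipschitz), that $U$ is $\mu$-strongly convex for some $\mu\in[0,M]$, and that $f$ has a minimizer $w^*=(m^*,C^*)\in\W$. The value $\mu=0$ means ordinary convexity.

On $\W$ we have $h(w)=-\log\det C$ up to a constant, and we set $h=+\infty$ elsewhere. This is the usual logarithmic barrier of the positive definite cone if $V=\mathcal S^d$, and $-\sum_i\log C_{ii}$ if $V=\mathcal T^d$. In both cases $h$ is proper, closed, convex, and differentiable on $\W$. When $V=\mathcal S^d$ we have $\nabla h(w)=(0,-C^{-1})$, and we define the closed convex set
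\[
\W_M:=\{(m,C):C\succeq M^{-1/2}I\}.
\]

For $u\sim\mathcal N(0,I)$, introduce a random linear map and its adjoint:
\[
Aw:=Cu+m,\qquad A^*y=\big(y,\proj_V(yu^\top)\big).
\]
Then $Aw\sim q_w$, so $l(w)=\E\,U(Aw)$.

\begin{lem}\label{lem:moment}
For every $w\in\R^d\times V$ we have $\E\|Aw\|^2=\|w\|^2$; equivalently, $\E A^*A=I$. If a random vector $y$ satisfies $\|y\|\le\|Aw\|$ almost surely, then $\E\|A^*y\|^2\le(d+3)\|w\|^2$.
\end{lem}

\begin{lem}\label{lem:structure}
The energy $l$ is $\mu$-strongly convex and differentiable, with $\nabla l(w)=\E A^*\nabla U(Aw)$. If $V=\mathcal S^d$, then $\nabla h$ is $M$-Lipschitz on $\W_M$, and $w^*\in\W_M$.
\end{lem}

\subsection{The three gradient estimators}

The energy estimator is the gradient of $w\mapsto U(Aw)$. The other two are used with $V=\mathcal S^d$. The closed-form entropy estimator adds $\nabla h(w)$ to it. The STL estimator \cite{RWD} instead adds $\nabla_w\log q_v(Aw)|_{v=w}=A^*(\nabla\log q_w)(Aw)$. Since
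\[
(\nabla\log q_w)(Aw)=-C^{-2}(Aw-m)=-C^{-1}u=A\nabla h(w),
\]
the three estimators are
\begin{equation}\label{eq:estimators}
\gen(w)=A^*\nabla U(Aw),\qquad
\gent=\gen+\nabla h,\qquad
\gstl=\gen+A^*A\nabla h.
\end{equation}
Lemmas~\ref{lem:moment} and~\ref{lem:structure} give the means listed in Table~\ref{tab:est}.

\begin{table}[ht]
\centering
\caption{The estimators and their constants.}\label{tab:est}
\smallskip
\begin{tabular}{lllll}
\toprule
Estimator $g$ & Mean & Valid for & Admissible $a$ & $\phi$\\
\midrule
$\gen$ & $\nabla l$ & $w\in\W$ & $a\ge2(d+3)M^2$ & $U$\\
$\gent$ & $\nabla f$ & $w\in\W_M$ & $a\ge4(d+3)M^2$ & $U$\\
$\gstl$ & $\nabla f$ & $w\in\W_M$ & $a\ge8(d+3)M^2$ & $U+\log q_{w^*}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{lem}\label{lem:noise}
Take $g$, $w$, $a$ and $\phi$ from one row of Table~\ref{tab:est}. Then
\begin{equation}\label{eq:noise}
\E\|g(w)-\E g(w^*)\|^2\le a\|w-w^*\|^2+b,\qquad b:=2\,\E\|g(w^*)-\E g(w^*)\|^2<\infty.
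\end{equation}
If $\phi$ is $K$-smooth and $\nabla\phi(\hat m)=0$, then $b\le2(d+3)K^2\|w^*-(\hat m,0)\|^2$. If $g=\gstl$ and the posterior is Gaussian, then $b=0$.
\end{lem}

We need the bound involving $\hat m$ only to compare constants with \cite{DGG}. The STL bound there assumes that such a stationary point exists, whereas \eqref{eq:noise} does not.

\subsection{The obstacle for optimization}

Expanding the distance to $w^*$ along a proximal gradient step produces the two terms $l(w^t)-l(w^*)$ and $h(w^{t+1})-h(w^*)$. They are evaluated at different iterates, and either may be negative. So they cannot be dropped, nor can their weights be changed, and quadratically growing noise calls for one or the other. The convex analyses in \cite{DGG,VAF} move $l$ to the point $w^{t+1}$ and then control the resulting error, which is correlated with the noise. We instead make both terms nonnegative.

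\begin{defn}\label{def:centered}
Let $\D$ be a convex subset of a Euclidean space. Let $F$ be convex and differentiable on $\D$, and let $G$ be proper, closed and convex, with domain contained in $\D$. The pair $(F,G)$ is \textbf{centered} at $w^*$ if
\[
F(w^*)=G(w^*)=0\qquad\text{and}\qquad F\ge0,\ G\ge0\ \text{ on }\D.
\]
\end{defn}

Section~\ref{sec:main} shows that both VI algorithms, without modification, run on a centered pair.

\section{Stochastic optimization with centered pairs}\label{sec:opt}

This section does not depend on the VI setting. Let $(F,G)$ be centered at $w^*$. From a fixed $w^0\in\D$, and with deterministic step sizes $\gamma_t>0$, iterate
\begin{equation}\label{eq:iter}
w^{t+1}=\prox_{\gamma_tG}(w^t-\gamma_tg^t),\qquad
\prox_{\gamma G}(y):=\operatorname*{argmin}_v\Big\{G(v)+\frac{\|v-y\|^2}{2\gamma}\Big\}.
\end{equation}
Let $\E_t$ denote expectation given the history up to $w^t$. We assume that, for some $a>0$ and $b\ge0$,
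\begin{equation}\label{eq:oracle}
\E_t\,g^t=\nabla F(w^t),\qquad \E_t\|g^t\|^2\le a\|w^t-w^*\|^2+b.
\end{equation}
Write $r_t:=\E\|w^t-w^*\|^2$.

\begin{lem}[One step]\label{lem:step}
Let $P_t:=\E\ip{\nabla F(w^t)}{w^t-w^*}$. Then
\begin{equation}\label{eq:step}
r_{t+1}+2\gamma_t\big(P_t+\E G(w^{t+1})\big)\le(1+a\gamma_t^2)\,r_t+b\gamma_t^2.
\end{equation}
Moreover $P_t\ge\E F(w^t)\ge0$, and $P_t\ge\mu r_t$ if $F$ is $\mu$-strongly convex on $\D$.
\end{lem}

Each of the two lower bounds on $P_t$ yields a rate.

\begin{thm}[Strongly convex case]\label{thm:strong}
Suppose $F$ is $\mu$-strongly convex on $\D$ with $\mu>0$, and let $0<\gamma\le\min\{\mu/a,1/\mu\}$. For every $T\ge1$,
\begin{align}
r_T&\le(1-\mu\gamma)^Tr_0+\frac{\gamma b}{\mu}
&&\text{if }\gamma_t\equiv\gamma,\label{eq:const}\\
r_T&\le\frac{r_0}{(\mu\gamma T)^2}+\frac{4b}{\mu^2T}
&&\text{if }\gamma_t=\min\Big\{\gamma,\frac{2t+1}{\mu(t+1)^2}\Big\}.\label{eq:decay}
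\end{align}
\end{thm}

\begin{thm}[Convex case]\label{thm:convex}
Let $\gamma_t\equiv\gamma$, and set $\theta:=1/(1+a\gamma^2)$ and $R_t:=r_t+2\gamma\,\E G(w^t)$. For $k\in\{0,1\}$ and $T\ge1$, let $\bar w^T$ be the average of $w^k,\dots,w^{k+T-1}$ with weights proportional to $\theta^t$. Then
\begin{equation}\label{eq:convex}
\E(F+G)(\bar w^T)\le\frac\gamma2\Big(\frac{aR_k}{1-\theta^T}+b\Big)
\le\frac{1+a\gamma^2T}{2\gamma T}R_k+\frac{\gamma b}{2}.
\end{equation}
In addition, $R_1\le(1+a\gamma^2)r_0+b\gamma^2$.
\end{thm}

\section{Convergence guarantees for VI}\label{sec:main}

The two algorithms of \cite{DGG} draw a fresh $u$ at each step. We attach a constant $c$ to each, so that their guarantees can be stated together.
\begin{enumerate}
\item \textbf{Prox-SGD} ($c=1$). Take $V=\mathcal T^d$, $w^0\in\W$ and $g=\gen$, and iterate
\[w^{t+1}=\prox_{\gamma_th}\big(w^t-\gamma_tg(w^t)\big).\]
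\item \textbf{Proj-SGD} ($c=2$). Take $V=\mathcal S^d$, $w^0\in\W_M$ and $g=\gent$ or $\gstl$, and iterate
\[w^{t+1}=\proj_{\W_M}\big(w^t-\gamma_tg(w^t)\big).\]
\end{enumerate}
For Proj-SGD, the centered pair consists of $f-\inf f$ and the convex indicator of $\W_M$. For Prox-SGD, put $s:=\nabla l(w^*)=-\nabla h(w^*)$ and take
\begin{equation}\label{eq:tilt}
F(w)=l(w)-l(w^*)-\ip{s}{w-w^*},\qquad
G(w)=h(w)-h(w^*)+\ip{s}{w-w^*}.
\end{equation}
The linear terms cancel in the update, so $s$ appears only in the analysis.

\begin{thm}[Main theorem]\label{thm:main}
Under the assumptions of Section~\ref{sec:assumptions}, run either algorithm. Let $a$ and $b$ be as in Lemma~\ref{lem:noise}, and let $r_0=\|w^0-w^*\|^2$.
\begin{enumerate}
\item If $T\ge2$ and $\gamma_t\equiv\sqrt{c/(aT)}$, then
\[
\E f(\bar w^T)-\inf f\le\frac{\frac32ar_0+b}{\sqrt{caT}}.
\]
Here $\bar w^T$ averages $w^1,\dots,w^T$ for Prox-SGD, and $w^0,\dots,w^{T-1}$ for Proj-SGD, with weights proportional to $(1+c/T)^{-t}$.
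\item If $\mu>0$ and $\gamma_t=\min\big\{\frac{\mu}{2a},\frac c\mu\frac{2t+1}{(t+1)^2}\big\}$, then for all $T\ge1$,
\[
\E\|w^T-w^*\|^2\le\frac{4c^2a^2}{\mu^4T^2}\,r_0+\frac{4c^2b}{\mu^2T}.
\]
\item If $\mu>0$ and $\gamma_t\equiv\gamma\in\big(0,\frac{\mu}{2a}\big]$, then for all $T\ge1$,
\[
\E\|w^T-w^*\|^2\le\Big(1-\frac{\mu\gamma}{c}\Big)^Tr_0+\frac{c\gamma b}{\mu}.
\]
For $\gstl$ and a Gaussian posterior, the right-hand side is $(1-\mu\gamma/2)^Tr_0$.
\end{enumerate}
\end{thm}

Taking $a$ equal to $2$, $4$ or $24$ times $(d+3)M^2$, for $\gen$, $\gent$ or $\gstl$ respectively, gives exactly the step sizes of \cite[Cors.~12--14]{DGG} and proves those three results. By Lemma~\ref{lem:noise}, our $b$ is at most theirs. The bounds above are then no larger than the explicit bounds that their proofs give.\footnote{The coefficient of $r_0/T^2$ in \cite[Thm.~10]{DGG} is printed as $32a/\mu^2$, but its proof gives $16\lfloor2a/\mu^2\rfloor^2$, and we compare with the latter. The printed value cannot hold. Take a standard Gaussian target, $\gstl$, $w^0=(m^0,I)$ with $m^0\neq0$, and $T=a=24(d+3)$. Then $b=0$ and $\E m^T=(1-\frac1{2a})^am^0$. Hence $r_T\ge r_0/4$, which exceeds $32r_0/a$ once $d\ge3$.}

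The condition $w^0\in\W_M$ is implicit in \cite{DGG}, where the noise bounds on $\W_M$ are applied at every iterate. Appendix~\ref{app:main} shows that the $O(1/\sqrt T)$ and $O(1/T)$ rates hold from any $w^0\in\W$.

\section{Discussion}

Section~\ref{sec:opt} also recovers the rates of the general optimization theorems that \cite{DGG} use as intermediate steps. A constrained problem is centered once its optimal value is subtracted, which covers their Theorems~10 and~11. For a general sum $l+h$, the vector $-\nabla l(w^*)$ is a subgradient of $h$ at $w^*$, so \eqref{eq:tilt} is still centered. Subtracting $s$ from an estimator with constants $(a,b)$ gives one with constants $(2a,2b+2\|s\|^2)$. This yields the rates of their Theorems~7 and~8, the latter for their averaging weights and with larger constants. Smoothness of $l$ is not needed. For VI there is no loss in the constants, because Lemma~\ref{lem:noise} bounds the shifted estimator directly.

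The proof also allows data subsampling, which \cite{DGG} leave open for STL. Suppose $U=\E U_\xi$, where $\xi$ is a random index in a finite set, independent of $u$. Suppose each $U_\xi$ is $M_\xi$-smooth, with $\E M_\xi^2\le M^2$, and use $\nabla U_\xi$ in place of $\nabla U$ in \eqref{eq:estimators}. Applying Lemma~\ref{lem:moment} conditionally on $\xi$ gives the same three estimates \eqref{eq:three}. So \eqref{eq:noise} and the three displayed bounds of Theorem~\ref{thm:main} still hold. The constant $b$ now includes the subsampling variance, and need not vanish for a Gaussian posterior.

\begin{thebibliography}{99}
\small
\bibitem{DGG} J. Domke, G. Garrigos and R. Gower. Provable convergence guarantees for black-box variational inference. \emph{NeurIPS}, 2023. arXiv:2306.03638.
\bibitem{TL} M. Titsias and M. L\'azaro-Gredilla. Doubly stochastic variational Bayes for non-conjugate inference. \emph{ICML}, 2014.
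\bibitem{D19} J. Domke. Provable gradient variance guarantees for black-box variational inference. \emph{NeurIPS}, 2019.
\bibitem{D20} J. Domke. Provable smoothness guarantees for black-box variational inference. \emph{ICML}, 2020.
\bibitem{K23} K. Kim, J. Oh, K. Wu, Y.-A. Ma and J. R. Gardner. On the convergence of black-box variational inference. \emph{NeurIPS}, 2023.
\bibitem{K25} K. Kim, Y.-A. Ma, T. Campbell and J. R. Gardner. Nearly dimension-independent convergence of mean-field black-box variational inference. \emph{NeurIPS}, 2025.
\bibitem{BM} F. Bach and E. Moulines. Non-asymptotic analysis of stochastic approximation algorithms for machine learning. \emph{NeurIPS}, 2011.
\bibitem{K24} K. Kim, Y.-A. Ma and J. R. Gardner. Linear convergence of black-box variational inference: Should we stick the landing? \emph{AISTATS}, 2024.
\bibitem{AMW} A. Alacaoglu, Y. Malitsky and S. J. Wright. Towards weaker variance assumptions for stochastic optimization. arXiv:2504.09951, 2025.
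\bibitem{LMVR} H. Labarri\`ere, C. Molinari, S. Villa and L. Rosasco. SGD for variational inference: Tackling unbounded variance via preconditioning and dynamic batching. arXiv:2605.07531, 2026.
\bibitem{VAF} K. K. T. Vaidyan, A. Alacaoglu and M. P. Friedlander. Last-iterate convergence of stochastic gradient methods for unbounded problems. arXiv:2611.07334, 2026.
\bibitem{DSST} J. Duchi, S. Shalev-Shwartz, Y. Singer and A. Tewari. Composite objective mirror descent. \emph{COLT}, 2010.
\bibitem{PB} N. Parikh and S. Boyd. Proximal algorithms. \emph{Foundations and Trends in Optimization}, 1(3), 2014.
\bibitem{GHR} E. Gorbunov, F. Hanzely and P. Richt\'arik. A unified theory of SGD: Variance reduction, sampling, quantization and coordinate descent. \emph{AISTATS}, 2020.
\bibitem{Stich} S. U. Stich. Unified optimal analysis of the (stochastic) gradient method. arXiv:1907.04232, 2019.
\bibitem{Gower} R. M. Gower, N. Loizou, X. Qian, A. Sailanbayev, E. Shulgin and P. Richt\'arik. SGD: General analysis and improved rates. \emph{ICML}, 2019.
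\bibitem{RWD} G. Roeder, Y. Wu and D. Duvenaud. Sticking the landing: Simple, lower-variance gradient estimators for variational inference. \emph{NeurIPS}, 2017.
\end{thebibliography}

\appendix

\section{Proofs of the structural properties}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
The odd moments of $u$ vanish, $\E uu^\top=I$, and $\E\|u\|^2uu^\top=(d+2)I$ because $\E u_i^4=3$. Hence
\[
\E\|Aw\|^2=\|m\|^2+\|C\|_F^2,\qquad
\E\|u\|^2\|Aw\|^2=d\|m\|^2+(d+2)\|C\|_F^2.
\]
The second claim follows by adding these, since $\|A^*y\|^2\le(1+\|u\|^2)\|y\|^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:structure}]
Since $\nabla U$ grows at most linearly, all expectations below are finite. For any $w$ and $v$, the assumptions on $U$ give
\[
\frac\mu2\|Av\|^2\le U(Aw+Av)-U(Aw)-\ip{A^*\nabla U(Aw)}{v}\le\frac M2\|Av\|^2.
\]
Taking expectations and using $\E\|Av\|^2=\|v\|^2$ proves the claims about $l$.

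Let $V=\mathcal S^d$. The Lipschitz bound follows from $C^{-1}-B^{-1}=C^{-1}(B-C)B^{-1}$, as both inverses have operator norm at most $\sqrt M$ on $\W_M$.

Finally, let $C^*e=\lambda e$ with $\|e\|=1$, and put $v=(0,ee^\top)$. Since $\nabla f(w^*)=0$, we have $\ip{\nabla l(w^*)}{v}=-\ip{\nabla h(w^*)}{v}=1/\lambda$. The vector $Av=ee^\top u$ has mean zero and is independent of $Aw^*-\lambda Av=m^*+C^*(I-ee^\top)u$. Therefore
\[
\frac1\lambda=\E\ip{\nabla U(Aw^*)-\nabla U(Aw^*-\lambda Av)}{Av}\le M\lambda\,\E\|Av\|^2=M\lambda.
\]
As $\lambda>0$, this gives $\lambda\ge M^{-1/2}$.
\end{proof}

\section{Proof of the noise bound}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Put $\delta=M\|w-w^*\|$, $y=\nabla U(Aw)-\nabla U(Aw^*)$ and $v=\nabla h(w)-\nabla h(w^*)$. By \eqref{eq:estimators}, the difference $g(w)-g(w^*)$ for the three estimators is
\[
A^*y,\qquad A^*y+v,\qquad A^*y+A^*Av.
\]
We have $\|y\|\le M\|A(w-w^*)\|$. In the two cases where $v$ occurs, Lemma~\ref{lem:structure} gives $\|v\|\le\delta$. By Lemma~\ref{lem:moment} and the Cauchy--Schwarz inequality,
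\begin{equation}\label{eq:three}
\E\|A^*y\|^2\le(d+3)\delta^2,\qquad
\E\ip{y}{Av}\le\delta^2,\qquad
\E\|A^*Av\|^2\le(d+3)\delta^2.
\end{equation}
So $\E\|g(w)-g(w^*)\|^2$ is at most $(d+3)\delta^2$, $(d+6)\delta^2$ and $4(d+3)\delta^2$ respectively. Each is at most $\frac a2\|w-w^*\|^2$, and \eqref{eq:noise} follows from $\|X+Y\|^2\le2\|X\|^2+2\|Y\|^2$.

Up to a deterministic vector, $g(w^*)$ equals $A^*\nabla\phi(Aw^*)$. Thus $b\le2\,\E\|A^*\nabla\phi(Aw^*)\|^2$, which is finite because $\nabla\phi$ is Lipschitz. If $\nabla\phi(\hat m)=0$, then $\|\nabla\phi(Aw^*)\|\le K\|A(w^*-(\hat m,0))\|$, and Lemma~\ref{lem:moment} gives the bound on $b$. A Gaussian posterior belongs to the family, so it equals $q_{w^*}$. In that case $U+\log q_{w^*}$ is constant, and $b=0$ for STL.
\end{proof}

\section{Proofs of the optimization results}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
For $w\in\D$, convexity and $F(w^*)=0$ give $\ip{\nabla F(w)}{w-w^*}\ge F(w)\ge0$. Since $w^*$ minimizes $F$ on $\D$, we have $\ip{\nabla F(w^*)}{w-w^*}\ge0$. Under $\mu$-strong convexity this implies $\ip{\nabla F(w)}{w-w^*}\ge\mu\|w-w^*\|^2$. These are the bounds on $P_t$.

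Let $y=w^t-\gamma_tg^t$, and expand $\|y-w^*\|^2$ in two ways. First, by \eqref{eq:oracle},
\[
\E_t\|y-w^*\|^2+2\gamma_t\ip{\nabla F(w^t)}{w^t-w^*}\le(1+a\gamma_t^2)\|w^t-w^*\|^2+b\gamma_t^2.
\]
Second, $(y-w^{t+1})/\gamma_t$ is a subgradient of $G$ at $w^{t+1}$, and $G(w^*)=0$, so
\[
\|y-w^*\|^2\ge\|w^{t+1}-w^*\|^2+2\ip{y-w^{t+1}}{w^{t+1}-w^*}
\ge\|w^{t+1}-w^*\|^2+2\gamma_tG(w^{t+1}).
\]
Combine these and take expectations to get \eqref{eq:step}. Every term in \eqref{eq:step} is nonnegative, so all are finite by induction on $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
In \eqref{eq:step}, use $G\ge0$, $P_t\ge\mu r_t$ and $a\gamma_t\le\mu$ to get
\[
r_{t+1}\le(1-\mu\gamma_t)r_t+b\gamma_t^2.
\]
For constant steps, iterating this gives \eqref{eq:const}.

For \eqref{eq:decay}, we show by induction that $t^2r_t\le r_0/(\mu\gamma)^2+4bt/\mu^2$. This is clear for $t=0$. The schedule is nonincreasing and satisfies $(t+1)\gamma_t\le2/\mu$. If $\gamma_t=\gamma$, all earlier steps also equal $\gamma$. Then \eqref{eq:const} and $(1-\mu\gamma)^n\le e^{-\mu\gamma n}\le(\mu\gamma n)^{-2}$ give
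\[
(t+1)^2r_{t+1}\le r_0/(\mu\gamma)^2+2b(t+1)/\mu^2.
\]
Otherwise $1-\mu\gamma_t=t^2/(t+1)^2$, so $(t+1)^2r_{t+1}\le t^2r_t+4b/\mu^2$. In both cases the claim holds at $t+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
The bound on $R_1$ is \eqref{eq:step} at $t=0$, with $P_0\ge0$ dropped. For \eqref{eq:convex} we may assume $R_k<\infty$. Add $2\gamma\,\E G(w^t)$ to both sides of \eqref{eq:step}. Since $P_t\ge\E F(w^t)$, $G\ge0$ and $\theta^{-1}\ge1$,
\[
2\gamma\,\E(F+G)(w^t)\le\theta^{-1}R_t-R_{t+1}+b\gamma^2.
\]
Multiply by $\theta^{t-k+1}$ and sum over $t=k,\dots,k+T-1$. The terms in $R$ telescope, and Jensen's inequality gives
\[
2\gamma S\,\E(F+G)(\bar w^T)\le R_k+b\gamma^2S,\qquad
S:=\sum_{j=1}^T\theta^j=\frac{1-\theta^T}{a\gamma^2}.
\]
This is the first inequality in \eqref{eq:convex}. The second follows from Bernoulli's inequality $\theta^{-T}\ge1+a\gamma^2T$.
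\end{proof}

\section{Proof of the guarantees for VI}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\D=\W$ and $g^t=g(w^t)-\E g(w^*)$.

For Prox-SGD, define $(F,G)$ by \eqref{eq:tilt}. Each is a convex function minus its tangent at $w^*$, so the pair is centered. Here $g^t=\gen(w^t)-s$. Expanding the square in the definition of the proximal map gives $\prox_{\gamma G}(y+\gamma s)=\prox_{\gamma h}(y)$, so the iterates satisfy \eqref{eq:iter}.

For Proj-SGD, let $F=f-\inf f$, and let $G$ be $0$ on $\W_M$ and $+\infty$ elsewhere. This pair is centered because $w^*\in\W_M$. Here $\E g(w^*)=\nabla f(w^*)=0$ and $\prox_{\gamma G}=\proj_{\W_M}$, so \eqref{eq:iter} holds again, with all iterates in $\W_M$.

In both cases $F+G=f-\inf f$, the function $F$ is $\mu$-strongly convex by Lemma~\ref{lem:structure}, and \eqref{eq:oracle} holds by Table~\ref{tab:est} and Lemma~\ref{lem:noise}.

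For part 1 we have $a\gamma^2T=c$, so the last bound in \eqref{eq:convex} equals
\[
\frac{1}{\sqrt{caT}}\Big(\frac{1+c}{2}\,aR_k+\frac c2\,b\Big).
\]
If $c=2$, take $k=0$, for which $R_0=r_0$. If $c=1$, take $k=1$, for which $aR_1\le(1+\frac1T)ar_0+\frac bT\le\frac32ar_0+\frac b2$. In each case the bracket is at most $\frac32ar_0+b$.

Parts 2 and 3 are Theorem~\ref{thm:strong} with $\mu/c$ in place of $\mu$, taking $\gamma=\mu/(2a)$ in part 2. The step size condition holds because $c\le2$ and $a\ge M^2\ge\mu^2$ imply $\mu/(2a)\le\min\{\mu/(ca),c/\mu\}$. For STL and a Gaussian posterior, $b=0$ by Lemma~\ref{lem:noise}.
\end{proof}

If Proj-SGD starts at $w^0\in\W\setminus\W_M$, all later iterates still lie in $\W_M$. Then \eqref{eq:oracle} holds with $b$ replaced by the finite constant $\max\{b,\E\|g(w^0)\|^2\}$. Theorem~\ref{thm:convex} with $k=1$ gives the rate $O(1/\sqrt T)$, and Theorem~\ref{thm:strong} gives the rate $O(1/T)$, for the same step sizes.

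\end{document}
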